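# A short proof for generalized continuous isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a continuous function and $w$ a strictly positive continuous weight on a compact interval. Groeneboom and Jongbloed (2010) showed that the weighted least squares nondecreasing fit to $g$ is continuous, is the slope of a greatest convex minorant, and also minimizes integrated Bregman divergences from $g$ among nondecreasing functions. We give a short, self-contained proof of their theorem. One supporting line argument supplies everything needed about the slope. One integration by parts then gives optimality and, for strictly convex generators, uniqueness. The least squares problem does not have to be solved first, and comes out as a special case. We illustrate the result with smoothed likelihood estimation of an increasing hazard.

## 1. Introduction

The isotonic regression of numbers $y_1,\dots,y_n$ with positive weights $w_1,\dots,w_n$ is the nondecreasing sequence $x$ for which $\sum_i(x_i-y_i)^2w_i$ is smallest. It is read off as the slope of the greatest convex minorant of a cumulative sum diagram. The same sequence remains optimal when squared error is replaced by a Bregman divergence; see Barlow et al. (1972), Theorem 1.10, and Robertson et al. (1988), Section 1.5.

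In the continuous problem, the data are continuous functions $g$ and $w>0$ on $[a,b]$, where $a<b$. One minimizes

$$\psi_q(f)=\frac12\int_a^b (f-g)^2\,w\,dx \tag{1}$$

over the class $\mathcal K$ of nondecreasing functions $f:[a,b]\to\mathbb R$. The cumulative sum diagram becomes the curve

$$\{(W(t),G(t)):a\le t\le b\},\qquad W(t)=\int_a^t w\,dx,\quad G(t)=\int_a^t g\,w\,dx. \tag{2}$$

For $w\equiv1$, the convex minorant solution of (1) is stated in Mammen (1991). Anevski and Soulier (2011) prove it by showing that the minorant is affine wherever it leaves the curve and then integrating by parts. Siburg (2026) includes a short proof along similar lines, and Overgaard (2017) outlines one based on duality. Groeneboom and Jongbloed (2010) established continuity of the weighted solution and its optimality for Bregman divergences. Schmid (2020) treats multivariate versions, using approximation on grids.

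The proof of Groeneboom and Jongbloed starts from the two lemmas of Anevski and Soulier. A first perturbation argument excludes jumps of the least squares solution. A second identifies its value on each level interval. Summation over these intervals gives an orthogonality relation, which is then combined with a directional derivative of (1).

In this paper all of these steps are replaced by one observation and one identity. The observation is that if the slope of the minorant passes a level $c$ between $s$ and $t$, then somewhere in $[s,t]$ the minorant touches the curve and $g$ equals $c$. This makes the slope continuous. The identity writes the objective function as a constant plus two nonnegative terms. At the slope of the minorant, the first term vanishes trivially and the second vanishes by the same observation. We need no prior solution of (1), no perturbations, and no description of the affine pieces or level sets.

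The tools themselves are classical. Locating a slope $c$ by minimizing $G-cW$ is the switch relation of Groeneboom (1985), and Jordan et al. (2019) use such minimizers for general losses in the discrete problem. Integration by parts against the gap between curve and minorant appears in Anevski and Soulier (2011), and earlier in the ironing method of Myerson (1981); see also Toikka (2011). Replacing the data by the slope inside the objective function is the device of Groeneboom et al. (2010), Lemma 3.2, for one particular likelihood. Regularity of convex envelopes is also a familiar subject; see Kiselman (1992). Our contribution is the reduction of the whole theorem to Lemma 1 and identity (7) below.

Section 2 contains the theorem, two examples and the proof. Section 3 applies the result to hazard estimation. The Appendix proves the lemma and an extension to infinite derivatives that the examples require.

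## 2. Main result and two examples

Let $I$ be an interval containing the range of $g$, and let $\Phi:I\to\mathbb R$ be convex with right derivative $\phi:I\to\mathbb R$. More generally, $\phi(v)$ may be any subgradient of $\Phi$ at $v$, which also gives it a meaning at a right endpoint of $I$. Then $\phi$ is nondecreasing, and the Bregman divergence

$$\Delta_\Phi(u,v)=\Phi(u)-\Phi(v)-(u-v)\phi(v)$$

is nonnegative. For strictly convex $\Phi$ it vanishes only when $u=v$. The generalized objective function

$$\psi(f)=\int_a^b\Delta_\Phi(g,f)\,w\,dx \tag{3}$$

is defined on the class $\mathcal K_I$ of functions in $\mathcal K$ with values in $I$. The choice $I=\mathbb R$, $\Phi(u)=u^2/2$ gives (1).

Let $C$ be the greatest convex minorant of (2), that is, the largest convex function on $[0,W(b)]$ with $C\circ W\le G$. For $a<x<b$, *define* $g^*(x)$ to be the right derivative of $C$ at $W(x)$. This function is nondecreasing, and we extend it to $a$ and $b$ by one-sided limits.

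**Theorem 1.** *Let $g$ and $w$ be continuous on $[a,b]$, with $w>0$. Then $g^*$ is continuous, belongs to $\mathcal K_I$, and satisfies*

$$\psi(f)\ \ge\ \psi(g^*)+\int_a^b\Delta_\Phi(g^*,f)\,w\,dx\ \ge\ \psi(g^*)\qquad\text{for all } f\in\mathcal K_I. \tag{4}$$

*If $\Phi$ is strictly convex, every minimizer of $\psi$ over $\mathcal K_I$ equals $g^*$ on $(a,b)$, so that $g^*$ is the only continuous minimizer. In particular, $g^*$ is in this sense the unique minimizer of $\psi_q$ over $\mathcal K$.*

This is Theorem 1 of Groeneboom and Jongbloed (2010). The middle term in (4) is implicit in their proof. Values at $a$ and $b$ do not affect the integrals, which explains the form of the uniqueness statement.

In likelihood problems, $\phi$ may be infinite at an endpoint of $I$, and one may wish to admit unbounded $f$. A truncation covers both situations.

**Proposition 1.** *Let $g$ and $w$ be as in Theorem 1, and let $\Phi$ be continuous and convex on a nondegenerate interval $I$ containing the range of $g$. At an endpoint of $I$ where the one-sided derivative of $\Phi$ is infinite, let $\phi$ take that value, with the convention $0\cdot(\pm\infty)=0$. Then $\psi(g^*)<\infty$, and (4) and the uniqueness statement hold over all nondecreasing $f:(a,b)\to I$, the integrals being taken in $[0,\infty]$.*

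**Example 1. A decreasing density.** Let $g$ be a continuous probability density on $[0,M]$, and take $w\equiv1$ and $\Phi(u)=u\log u$ on $[0,\infty)$. Reflecting the interval gives a nonincreasing fit $g^*$, which integrates to one by Lemma 1(i) below. For every nonincreasing density $f$ on $(0,M)$, inequality (4) becomes

$$\int_0^M g\log\frac gf\,dx\ \ge\ \int_0^M g\log\frac g{g^*}\,dx+\int_0^M g^*\log\frac{g^*}f\,dx .$$

Hence $g^*$ maximizes the smoothed log likelihood $\int g\log f\,dx$ among these densities.

**Example 2. Current status data.** Let $p_0,p_1\ge0$ be continuous on $[a,b]$, with $w=p_0+p_1>0$. Take $g=p_1/w$ and $\Phi(u)=u\log u+(1-u)\log(1-u)$ on $[0,1]$. Up to a constant, $-\psi(F)$ is

$$\int_a^b\{p_1\log F+p_0\log(1-F)\}\,dx,$$

the smoothed log likelihood of Groeneboom et al. (2010) on $[a,b]$. Its only continuous nondecreasing maximizer with values in $[0,1]$ is therefore $g^*$.

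The proof of Theorem 1 uses a single lemma, proved in the Appendix. It concerns $g^*$ and the gap between the curve and its minorant,

$$D=G-C\circ W\ \ge\ 0 .$$

**Lemma 1.** *Let $g$ and $w$ be continuous on $[a,b]$, with $w>0$.*

*(i) The function $g^*$ is continuous, with values in $[\min g,\max g]$. Moreover, $D(a)=D(b)=0$ and $D'=(g-g^*)w$ on $[a,b]$.*

*(ii) If $a\le s<t\le b$ and $g^*(s)<c<g^*(t)$, then $D(\tau)=0$ and $g(\tau)=c$ for some $\tau\in[s,t]$.*

We also use ordinary Riemann–Stieltjes integration by parts (Apostol, 1974, Chapter 7). If $D$ is continuously differentiable with $D(a)=D(b)=0$, and $m:[a,b]\to\mathbb R$ is nondecreasing, then

$$-\int_a^b mD'\,dx=\int_a^b D\,dm=\lim\sum_i D(\tau_i)\{m(t_i)-m(t_{i-1})\}. \tag{5}$$

The limit is over partitions $a=t_0<\dots<t_k=b$ with mesh tending to zero, and the points $\tau_i\in[t_{i-1},t_i]$ may be chosen freely. No continuity of $m$ is required.

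**Proof of Theorem 1.** By Lemma 1(i), $g^*$ is continuous and belongs to $\mathcal K_I$. For $f\in\mathcal K_I$, the definition of $\Delta_\Phi$ gives

$$\Delta_\Phi(g,f)=\Phi(g)-\Phi(g^*)+\Delta_\Phi(g^*,f)-(g-g^*)\,\phi(f). \tag{6}$$

All terms are bounded, since $f$, $g$ and $g^*$ range in a compact subinterval of $I$. Multiply by $w$, integrate, and apply (5) with $m=\phi\circ f$:

$$\psi(f)=\int_a^b\{\Phi(g)-\Phi(g^*)\}\,w\,dx+\int_a^b\Delta_\Phi(g^*,f)\,w\,dx+\int_a^b D\,d(\phi\circ f). \tag{7}$$

The first term does not depend on $f$, and the other two are nonnegative.

For $f=g^*$, the second term is zero. So is the third: by Lemma 1(ii), each cell $[t_{i-1},t_i]$ over which $\phi\circ g^*$ increases contains a zero of $D$, and choosing it as $\tau_i$ makes every sum in (5) vanish. Thus the first term equals $\psi(g^*)$, which proves (4).

If $\Phi$ is strictly convex and $\psi(f)=\psi(g^*)$, then (4) gives $f=g^*$ almost everywhere. For $x\in(a,b)$ and points of agreement $s<x<t$, we have $g^*(s)\le f(x)\le g^*(t)$. Letting $s,t\to x$ gives $f(x)=g^*(x)$. The assertion about $\psi_q$ is the case $\Phi(u)=u^2/2$. $\square$

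## 3. Application: An increasing hazard

We return to the estimation problem of Groeneboom and Jongbloed (2010), Section 3. Let $p_n$ be a continuous probability density on $[0,\infty)$, estimated from a sample of lifetimes, and put $S_n(x)=\int_x^\infty p_n(y)\,dy$. Fix $M>0$ with $S_n(M)>0$. The smoothed log likelihood of a nonnegative, nondecreasing hazard $f$ on $[0,M]$ is

$$\ell(f)=\int_0^M(p_n\log f-S_nf)\,dx .$$

Take $g=p_n/S_n$, $w=S_n$ and $\Phi(u)=u\log u$. Then $\ell$ equals $-\psi$ up to a constant. By Proposition 1, its unique continuous maximizer is $\hat f=g^*$.

The proof also gives two quantitative statements. First, $\log z\le z-1$ implies $\Delta_\Phi(u,v)\ge(\sqrt u-\sqrt v)^2$, so (4) yields

$$\ell(\hat f)-\ell(f)\ \ge\ \int_0^M\Big(\sqrt{\hat f}-\sqrt f\Big)^2S_n\,dx .$$

Second, by (9) below, the increase of $\hat f$ over any subinterval of $[0,M]$ is at most the oscillation of $p_n/S_n$ over that subinterval. In particular, if $p_n/S_n$ is Lipschitz on $[0,M]$, then so is $\hat f$, with the same constant.

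## Appendix

**Proof of Lemma 1.** Given $c\in\mathbb R$, let $\tau$ be any minimizer on $[a,b]$ of $G-cW$, a function with derivative $(g-c)w$. The line $L(z)=G(\tau)+c\,(z-W(\tau))$ is a convex minorant of the curve (2). Hence

$$L\circ W\le C\circ W\le G,\qquad\text{with equality at }\tau .$$

This squeeze shows that $D$ vanishes and is continuous at $\tau$, and that $L$ supports the convex function $C$ at $W(\tau)$. Therefore

$$D(\tau)=0,\qquad g^*\le c\ \text{ on }(a,\tau),\qquad g^*\ge c\ \text{ on }(\tau,b). \tag{8}$$

For $c=\min g$ we may take $\tau=a$, and for $c=\max g$ we may take $\tau=b$. So $\min g\le g^*\le\max g$, and $D$ vanishes and is continuous at both endpoints.

Now let $g^*(s)<c<g^*(t)$. Then (8) forces $s\le\tau\le t$. It also excludes $\tau=a$ and $\tau=b$, since either would give $g^*-c$ a single sign on all of $[a,b]$. The minimum is thus interior, so $(g(\tau)-c)w(\tau)=0$. This proves (ii).

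By (ii), $g$ takes on $[s,t]$ every value strictly between $g^*(s)$ and $g^*(t)$. Consequently

$$0\le g^*(t)-g^*(s)\le\max_{[s,t]}g-\min_{[s,t]}g\qquad(a\le s<t\le b), \tag{9}$$

and $g^*$ is continuous. A convex function with continuous right derivative on an open interval is differentiable there, so $D'=(g-g^*)w$ on $(a,b)$ by the chain rule. This extends to the endpoints because $D$ and $(g-g^*)w$ are continuous there, which completes (i). $\square$

**Proof of Proposition 1.** Put $\phi_n=\max\{-n,\min\{\phi,n\}\}$, and let $\Phi_n$ be an indefinite integral of $\phi_n$ on $I$. Then $\Phi_n$ is convex with subgradient $\phi_n$. The function $\phi_n\circ f$ is bounded and extends monotonically to $[a,b]$. In (6) for $\Phi_n$, the two divergences are nonnegative and all other terms are bounded. Hence (7) and (4) hold for $\Phi_n$ exactly as before, with $+\infty$ allowed.

The number $|\phi_n(r)-\phi_n(v)|$ is the length of the part of $[-n,n]$ between $\phi(r)$ and $\phi(v)$, so it is nondecreasing in $n$. Since the continuous convex function $\Phi$ is an indefinite integral of $\phi$,

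$$\Delta_{\Phi_n}(u,v)=\int_{\min(u,v)}^{\max(u,v)}|\phi_n(r)-\phi_n(v)|\,dr\ \uparrow\ \Delta_\Phi(u,v)\qquad(u,v\in I).$$

Monotone convergence gives (4) for $\Phi$. Taking for $f$ a constant in the interior of $I$ shows that $\psi(g^*)<\infty$. Uniqueness now follows from (4) as in the proof of Theorem 1. $\square$
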